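# Ranking with Slot Constraints from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking with slot constraints, $c$ candidates are ordered so that each top-$k$ prefix fills as many of $s$ slots as possible in expectation, using samples from a relevance model. The MatchRank algorithm of Guo, Wang, Thymes and Joachims approaches the ratio $1-1/e$, but its guarantee needs a sample size that grows with $k$. We give a polynomial-time algorithm, RelaxRank, that removes this dependence without further assumptions. From $O(\ln c/(\mu\varepsilon^2))$ samples it returns one ranking that, with high probability, is a $(1-1/e-\varepsilon)$-approximation at every $k$ whose optimum is at least $\mu k$. We prove that this sample size is optimal up to a constant factor. We also prove that polylogarithmically many samples cannot guarantee any ratio above $1-1/e$, even with unlimited computation. With that many samples, MatchRank guarantees no constant ratio at all.

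## 1 Introduction

A reviewer who reads applications in ranked order usually has several kinds of positions to fill, and may stop at any point. Guo et al. [1] model this as ranking with slot constraints. A shortlist is worth the expected size of a maximum matching between its candidates and the slots, and a ranking should provide a good shortlist of every length. The relevance model may have arbitrary dependencies and is accessed only through samples. Each sample is a full candidate-by-slot matrix, so their number is a central cost.

The main theorem of [1] analyzes MatchRank, which runs the greedy algorithm on an average of $n$ samples. After a correction to a counting step (Example 1), it says that the top-$k$ set $X_k$ satisfies, with probability $1-\delta$,

$$M(X_k)\ \ge\ \Big(1-\frac1e\Big)M_k^*-O\left(s\sqrt{\frac{k\ln(ec/k)+\ln(1/\delta)}{n}}\right).\tag{1}$$

Here $M$ is the expected matching size and $M_k^*$ is its maximum over sets of size $k$. This bound gives nothing until $n$ is of order $k\ln(ec/k)$, even if the optimum fills every slot.

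We replace the error term by $O\big(\sqrt{M_k^*\,k\ln(c/\delta)/n}\big)$, for all prefixes of a single ranking at once. When $s$ and $k$ are comparable and $k\le\sqrt c$, this saves a factor of order $k$ in the sample size. Our algorithm learns a fractional shortlist for each length and then rounds all of them into one ranking.

We complement this with three unconditional lower bounds. They show that the order of the new error term is optimal, that the factor $1-1/e$ cannot be raised at this sample size, and that no sharper analysis of MatchRank gives the same result.

## 2 Related Work

Four lines of work bear on these results.

**Submodular maximization** provides the greedy ratio $1-1/e$ [2], which is optimal in polynomial time for coverage functions unless P = NP [3]. Bienkowski et al. [4] recently obtained the better ratio $1/1.373$ for all prefixes, given exact access to the objective and its optimal sets. Like them, we build an ordering by stepping towards solutions of different sizes. Our Theorem 2 shows that their ratio is out of reach with polylogarithmically many samples. Our relaxation and Lemma 1 follow Calinescu et al. [5].

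**Stochastic and online methods** are the closest precedents for the upper bound. Karimi et al. [6] state a bound like (1) for sample-average greedy. They, and Si Salem et al. [7], also optimize concave relaxations by gradient methods for one fixed constraint. Harvey et al. [8] give first-order regret bounds for one fixed matroid. The one-learner-per-position method of Streeter and Golovin [9] can be adapted to give a random ranking with error $O(k\sqrt{\ln c/n})$ *in expectation*, and we do not claim that rate in expectation as new. It does not certify that any one ranking is good for all $k$. Our rounding step provides that guarantee with high probability and no additional loss in order. Our learning rate follows Auer et al. [10].

**Failures of sample averaging** are known in stochastic convex optimization [11]. Briët et al. [12] relate the slow uniform convergence of smooth functions to locally decodable codes. We use a similar connection to obtain a sharp approximation threshold against all algorithms.

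**Private information retrieval** supplies the code in our lower bounds. Lemma 5 is a product form of the two-server scheme of Dvir and Gopi [13], in the simplified style of [14, 15], and rests on Grolmusz's set systems [16]. The hashing in Lemma 6 plays the role of Feige's partition systems [3].

## 3 Problem Setting

There are $c\ge2$ candidates $\mathcal C=[c]$ and $s$ slots. A matrix $R\in\{0,1\}^{c\times s}$ records which candidates are relevant to which slots. An algorithm receives independent samples from an arbitrary, unknown distribution $P$ over such matrices.

Theorem 1 of [1] is printed with $O(k\ln k)$ in place of $k\ln(ec/k)$, because its proof counts $k!$ sets of size $k$ instead of $\binom ck$. The dependence on $c$ cannot be dropped.

**Example 1 (Dependence on the number of candidates).** Let $k=s=1$. One candidate is relevant with probability $0.9$ and each other candidate with probability $0.1$, independently. Fix $n$ and let $c\to\infty$. With probability at least $1-0.9^n-o(1)$, some weak candidate is relevant in every sample and the strong one is not. MatchRank then attains ratio $1/9$.

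We therefore use (1) as the baseline.

### 3.1 Ranking Objective

Let $r_R(X)$ be the size of a maximum matching between $X\subseteq\mathcal C$ and the slots under $R$. This function is monotone and submodular [1, Lemma 1], with marginal gains in $[0,1]$. Define

$$M(X)=\mathbb E_{R\sim P}\,r_R(X),\qquad M_k^*=\max_{|X|=k}M(X),\qquad s_k=\min(s,k),\qquad D_k=k\ln(ec/k).$$

We seek a ranking whose top-$k$ set $X_k$ has large $M(X_k)$ for every $k$.

### 3.2 RelaxRank Algorithm

**Relaxing $M$.** Call $(\alpha,g)\in\mathbb R_{\ge0}\times[0,1]^c$ a *majorant* of $R$ if $r_R(Y)\le\alpha+\sum_{i\in Y}g_i$ for all $Y\subseteq\mathcal C$. For $x\in\mathbb R_{\ge0}^c$ let

$$f_R(x)=\min\{\alpha+\langle g,x\rangle:(\alpha,g)\text{ is a majorant of }R\},\qquad f(x)=\mathbb E\,f_R(x).$$

The quantity $\max_Y\big(r_R(Y)-\sum_{i\in Y}g_i\big)$ is the maximum weight of a matching with edge weights $R_{ij}-g_i$. By duality, $(\alpha,g)$ is a majorant exactly when there are $p,q\ge0$ with $p_i+q_j\ge R_{ij}-g_i$ for all $i,j$ and $\sum_ip_i+\sum_jq_j\le\alpha$. A linear program of size $O(cs)$ therefore finds a minimizing majorant.

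**Constructing the ranking.** The algorithm uses three independent batches of $n$ samples. Given $\delta\in(0,1/2]$, set

$$T=\lceil7c^2\ln(2/\delta)\rceil,\qquad \tau=\ln(12cT/\delta)=O(\ln(c/\delta)),\qquad \varepsilon_k=\sqrt{s_k\tau/n}.$$

**Algorithm 1: RelaxRank**

1. *Learn.* For each $k\in[c]$, pass through the first batch $R_1,\dots,R_n$, starting from $G^0=0\in\mathbb R^c$ and $H_0=0$. In round $t$ set
$$\eta_t=\sqrt{\frac{D_k}{D_k+H_{t-1}}},\qquad x_i^t=k\,\frac{\exp(\eta_tG_i^{t-1})}{\sum_{i'}\exp(\eta_tG_{i'}^{t-1})}.$$
Find a majorant $(\alpha_t,g^t)$ attaining $f_{R_t}(x^t)$. Put $G^t=G^{t-1}+g^t$ and $H_t=H_{t-1}+\langle g^t,x^t\rangle$. After the pass, let $\bar x_k=\frac1n\sum_tx^t$.
2. *Certify.* Let $\hat f_k$ be the average of $f_R(\bar x_k)$ over the second batch. Set $L_k=\big(\max\{0,\hat f_k^{1/2}-\varepsilon_k\}\big)^2$.
3. *Plan.* Set $\ell_0=0$. For $j=1,\dots,c$, set
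$$\ell_j=\ell_{j-1}+\max_{j\le k\le c}\frac{L_k-\ell_{j-1}}k,$$
and let $\kappa_j$ be a maximizing $k$.
4. *Draw.* Generate $T$ independent sequences $(i_1,\dots,i_c)$, drawing each $i_j$ independently from the distribution $\bar x_{\kappa_j}/\kappa_j$. Write $Y_k=\{i_1,\dots,i_k\}$.
5. *Select.* Let $\hat M$ be the average of $r_R$ over the third batch. Choose the sequence maximizing
$$\min_{k\in[c]}\Big[\big(\hat M(Y_k)^{1/2}+\varepsilon_k\big)^2-\ell_k\Big].$$
Rank its candidates by first appearance and append the remaining candidates.

The algorithm solves $2cn$ linear programs and $cTn$ matching problems, so it runs in polynomial time. We treat elementary real arithmetic as exact.

### 3.3 Theoretical Analysis

Our main result holds for every relevance distribution.

**Theorem 1.** *Given $3n$ samples, with probability at least $1-\delta$ the ranking returned by RelaxRank satisfies, simultaneously for all $k\in[c]$,*

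$$M(X_k)\ \ge\ \Big(1-\frac1e\Big)M_k^*-3\sqrt{\frac{M_k^*\,k\ln(ec/k)}n}-12\sqrt{\frac{M_k^*\min(s,k)\,\tau}n}.$$

Since $M_k^*\le s$ and $\ln c\le D_k$, this error never exceeds a constant times the error in (1). It is also always $O\big(\sqrt{M_k^*k\ln(c/\delta)/n}\big)$. Hence $O\big(\ln(c/\delta)/(\mu\varepsilon^2)\big)$ samples give ratio $1-1/e-\varepsilon$ at every $k$ with $M_k^*\ge\mu k$.

All proofs are in the supplementary material. The key step for Theorem 1 is that a sequence from Step 4 stays close to *all* the targets $\ell_k$ with probability at least $1/(7c^2)$. It is then enough to validate polynomially many sets, instead of all $\binom ck$.

Both the sample size and the ratio are optimal, in the following sense.

**Theorem 2.** *Let $0<\varepsilon\le1/100$, $0<\mu\le1/2$ and $A\ge1$, and let $c$ be sufficiently large in terms of $\varepsilon$ and $A$. For each part below there are $k$ and $s$ such that it holds for every randomized algorithm, of any running time, that maps $n$ samples to a set $X$ of size $k$.*

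*(a) If $n\le10^{-7}\ln c/(\mu\varepsilon^2)$, then some $P$ has $M_k^*=\mu k$ and $\mathbb E\,M(X)\le(1-1/e-\varepsilon)M_k^*$.*

*(b) If $n\le(\ln c)^A$, then some $P$ has $M_k^*=k$ and $\mathbb E\,M(X)\le(1-1/e+\varepsilon)M_k^*$.*

For large $c$, the worst-case sample complexity of ratio $1-1/e-\varepsilon$ is thus $\Theta(\ln c/(\mu\varepsilon^2))$. For ratio $1-1/e+\varepsilon$ it exceeds every power of $\ln c$.

The last result shows that the change of algorithm is necessary.

**Theorem 3.** *Let $0<\varepsilon<1$ and $A\ge1$, and let $c$ be sufficiently large. There are $P$ and $k$ with $M_k^*=k$ such that, whenever $\ln c\le n\le(\ln c)^A$, MatchRank with ties broken by lowest index has $M(X_k)\le\varepsilon k$ with probability at least $1-\varepsilon$.*

On the same instance, RelaxRank attains $(1-1/e-\varepsilon)k$ from $O(\ln c/\varepsilon^2)$ samples.

## 4 Extensions and Future Work

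Guo et al. ask about real-valued relevances. For $R\in[0,1]^{c\times s}$, the maximum matching weight is monotone and submodular in the candidate set [17], with marginal gains in $[0,1]$. The linear program of Section 3.2 is unchanged, so Theorem 1 and its proof apply verbatim.

The instances in Theorem 2 have $k=c^{o(1)}$ and fixed $\varepsilon$. We do not claim optimality for every joint choice of $c,k,s,n$, and the exact sample complexity above $1-1/e$ remains open. We have not evaluated RelaxRank empirically. Reducing its $T$ rounding trials would be the first step towards practical use.

## 5 Conclusion

Logarithmically many samples suffice to rank within $1-1/e-\varepsilon$ at every length where a constant fraction of the best shortlist can be matched. This holds for arbitrary relevance models, in polynomial time and with high probability. The sample size is optimal, and $1-1/e$ is a statistical threshold for the problem as well as a computational one.

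## A Supplementary Material

### A.1 Proof of Theorem 1

We begin with the properties of the relaxation.

**Lemma 1.** *Each $f_R$ is concave, and $0\le f_R(x)\le\min(s,\|x\|_1)$. For every $X\subseteq\mathcal C$,*

$$f(x)\le M(X)+\sum_ix_i\big(M(X\cup\{i\})-M(X)\big).$$

*Proof.* The function $f_R$ is a minimum of nonnegative affine functions, and $(s,\mathbf 0)$ and $(0,\mathbf 1)$ are majorants. By monotonicity and submodularity, $\alpha=r_R(X)$ and $g_i=r_R(X\cup\{i\})-r_R(X)$ also form a majorant. Take expectations. ∎

Next we bound the regret of Step 1.

**Lemma 2.** *Fix $k$ and let $F=\sum_tf_{R_t}(x^t)$. Every set $O$ of size $k$ satisfies $\sqrt{\sum_tr_{R_t}(O)}\le\sqrt F+\frac32\sqrt{D_k}$.*

*Proof.* Write $D=D_k$, $h_t=\langle g^t,x^t\rangle$ and $\Phi_t(\eta)=\frac1\eta\ln\big(\frac1c\sum_ie^{\eta G_i^t}\big)$. Since $g^t\in[0,1]^c$ and $\eta_t\le1$,

$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=\frac1{\eta_t}\ln\sum_i\frac{x_i^t}ke^{\eta_tg_i^t}\le\frac{e^{\eta_t}-1}{\eta_t}\cdot\frac{h_t}k\le(1+\eta_t)\frac{h_t}k.$$

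The rates $\eta_t$ are nonincreasing, and $\Phi_t(\eta)$ is nondecreasing in $\eta$ by the power mean inequality. Summing gives $k\Phi_n(\eta_n)\le H_n+\sum_t\eta_th_t$.

As $h_t\le k\le D$, we have $D+H_{t-1}\ge H_t$, so $\eta_th_t\le2\sqrt D(\sqrt{H_t}-\sqrt{H_{t-1}})$. Hence $k\Phi_n(\eta_n)\le H_n+2\sqrt{DH_n}$.

Restricting the sum in $\Phi_n$ to $O$ and applying Jensen's inequality gives

$$\sum_{i\in O}G_i^n\le k\Phi_n(\eta_n)+D/\eta_n\le H_n+3\sqrt{DH_n}+D.$$

Finally, $F=\sum_t\alpha_t+H_n\ge H_n$. The majorant property yields

$$\sum_tr_{R_t}(O)\le\sum_t\alpha_t+\sum_{i\in O}G_i^n\le F+3\sqrt{DF}+D\le\big(\sqrt F+\tfrac32\sqrt D\big)^2.\qquad∎$$

We use the Chernoff bound in the following form.

**Lemma 3.** *Let $V_1,\dots,V_n\in[0,b]$ be adapted to a filtration $(\mathcal F_t)$. Put $S=\frac1n\sum_tV_t$ and $\bar S=\frac1n\sum_t\mathbb E[V_t\mid\mathcal F_{t-1}]$. For constants $y\ge0$ and $\varepsilon>0$, each of the events*

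$$\{\sqrt S\ge y+\varepsilon,\ \sqrt{\bar S}\le y\}\qquad\text{and}\qquad\{\sqrt S\le y,\ \sqrt{\bar S}\ge y+\varepsilon\}$$

*has probability at most $e^{-n\varepsilon^2/b}$.*

*Proof.* For real $\lambda$, convexity gives $e^{\lambda V_t/b}\le1+(e^\lambda-1)V_t/b$. Hence $\exp\big(\frac nb(\lambda S-(e^\lambda-1)\bar S)\big)$ has expectation at most $1$.

Suppose $y>0$. Let $u$ and $v$ be the event's thresholds for $\sqrt S$ and $\sqrt{\bar S}$, and take $e^\lambda=u/v$. On the event, using $\lambda\ge1-v/u$,

$$\lambda S-(e^\lambda-1)\bar S\ge\lambda u^2-(u/v-1)v^2\ge(u-v)^2=\varepsilon^2.$$

Apply Markov's inequality. For $y=0$, use the pair $(y',\varepsilon-y')$ and let $y'\downarrow0$. ∎

Theorem 1 is trivial if $M(\mathcal C)=0$. Otherwise put $\gamma=M(\mathcal C)/(6c)$, and call a sequence from Step 4 *good* if $M(Y_k)\ge\ell_k-\gamma$ for all $k$.

**Lemma 4.** *Condition on the first two batches. If $L_k\le f(\bar x_k)$ for all $k$, then each sequence is good with probability at least $1/(7c^2)$.*

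*Proof.* By Lemma 1 with $x=\bar x_{\kappa_j}$ and $X=Y_{j-1}$,

$$\mathbb E[M(Y_j)\mid i_1,\dots,i_{j-1}]\ge(1-1/\kappa_j)M(Y_{j-1})+L_{\kappa_j}/\kappa_j.$$

The targets satisfy $\ell_j=(1-1/\kappa_j)\ell_{j-1}+L_{\kappa_j}/\kappa_j\ge0$. Thus $Z_j=M(Y_j)-\ell_j+\gamma$ satisfies $Z_0=\gamma$ and

$$\mathbb E[Z_j\mid i_1,\dots,i_{j-1}]\ge(1-1/\kappa_j)Z_{j-1}+\gamma/\kappa_j.$$

Let $W_j=Z_j$ if $Z_1,\dots,Z_j\ge0$, and $W_j=0$ otherwise. Then $\mathbb EW_1\ge\mathbb EZ_1\ge\gamma$. Whenever $Z_1,\dots,Z_{j-1}\ge0$, we have $W_j\ge Z_j$ and $W_{j-1}=Z_{j-1}$. In the remaining case, $W_j=W_{j-1}=0$.

Since $\kappa_j\ge j$, it follows that $\mathbb EW_j\ge(1-1/j)\,\mathbb EW_{j-1}$ for $j\ge2$. Hence $\mathbb EW_c\ge\gamma/c$. But $W_c\le M(\mathcal C)+\gamma\le7c\gamma$, and $W_c=0$ unless the sequence is good. ∎

These four lemmas now combine to give the theorem.

*Proof of Theorem 1.* Every application of Lemma 3 below uses $b=s_k$ and $\varepsilon=\varepsilon_k$, so each excluded event has probability at most $e^{-\tau}$.

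Fix $k$ and an optimal set $O$ of size $k$. Let $y=\sqrt{M_k^*}-\frac32\sqrt{D_k/n}-2\varepsilon_k$. Excluding one event, $\sqrt{\frac1n\sum_tr_{R_t}(O)}\ge\sqrt{M_k^*}-\varepsilon_k$. Lemma 2 then gives $\sqrt{F/n}\ge y+\varepsilon_k$.

The vector $x^t$ depends only on earlier samples, so $f_{R_t}(x^t)$ has conditional mean $f(x^t)$. Excluding a second event (needed only if $y\ge0$) and using concavity, we get $\sqrt{f(\bar x_k)}\ge y$. Excluding two more gives $|\hat f_k^{1/2}-f(\bar x_k)^{1/2}|\le\varepsilon_k$. So, except with probability $4ce^{-\tau}$, all $k$ satisfy

$$L_k\le f(\bar x_k),\qquad L_k\ge M_k^*-2\Delta_k\sqrt{M_k^*},\qquad\text{where }\Delta_k=\tfrac32\sqrt{D_k/n}+4\varepsilon_k.\tag{2}$$

For $j\le k$, Step 3 gives $L_k-\ell_j\le(1-1/k)(L_k-\ell_{j-1})$. Hence $\ell_k\ge\big(1-(1-1/k)^k\big)L_k$. Moreover,

$$(1-1/k)^k\le\frac1e\Big(1-\frac1{2k}\Big)\le\frac1e-\frac1{6k}.$$

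For $k\ge2$, the first inequality follows by comparing the power series of the logarithms term by term. Submodularity gives $M(\mathcal C)/c\le M_k^*/k$, so $\gamma\le M_k^*/(6k)$. With (2), this yields

$$\ell_k-\gamma\ \ge\ w_k:=(1-1/e)M_k^*-2\Delta_k\sqrt{M_k^*}.$$

By Lemma 4, some sequence is good except with probability $e^{-T/(7c^2)}\le\delta/2$. The third batch is independent of the sequences. Except with probability $2cTe^{-\tau}$, every sequence and every $k$ therefore satisfy $|\hat M(Y_k)^{1/2}-M(Y_k)^{1/2}|\le\varepsilon_k$.

A good sequence then scores at least $-\gamma$ in Step 5, and so does the selected one. For the selected sequence and all $k$,

$$\big(M(Y_k)^{1/2}+2\varepsilon_k\big)^2\ge\ell_k-\gamma\ge w_k.$$

If $w_k\le0$, the claim is trivial. Otherwise, since $X_k\supseteq Y_k$ and $w_k\le M_k^*$,

$$M(X_k)\ge w_k-4\varepsilon_k\sqrt{w_k}\ge(1-1/e)M_k^*-3\sqrt{M_k^*D_k/n}-12\varepsilon_k\sqrt{M_k^*}.$$

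The total failure probability is at most $6cTe^{-\tau}+\delta/2=\delta$. ∎

### A.2 Proof of Theorem 2

We use Grolmusz's theorem [16]: on $q$ points there is a family of $\exp(\Omega(\ln^2q/\ln\ln q))$ sets whose sizes are divisible by $6$ and whose pairwise intersection sizes are not.

Fix $d\ge1$ and put $m=2^d$, $\mathbb V=\mathbb F_3^{4d}$ and $\mathbb K=\mathbb V^d$. For $\iota\in\{0,1\}^d$ and $\beta\in\mathbb K$, write $\iota\circ\beta=(\iota_1\beta_1,\dots,\iota_d\beta_d)$.

**Lemma 5.** *For every $N\ge2$ there are a finite set $U$, a finite abelian group $\Sigma$, and homomorphisms $a_u:\mathbb K^N\to\Sigma$ for $u\in U$, with $\ln(|U||\Sigma|)=N^{o(1)}$ as $N\to\infty$. For each $t\in[N]$ there are also*

- *a partition of $U$ into $t$-cells of size $m$,*
- *a labeling $\iota_t:U\to\{0,1\}^d$ that is bijective on each $t$-cell, and*
- *maps $\phi_{t,u}:\Sigma\to\mathbb K$ for $u\in U$,*

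*such that, for every $z\in\mathbb K^N$, the value $\phi_{t,u}(a_u(z))-\iota_t(u)\circ z_t$ is constant on each $t$-cell.*

*Proof.* Take $N$ Grolmusz sets $E_1,\dots,E_N$ on $q=N^{o(1)}$ points. Let $h=q^2$, and let $p_i\in\{0,1\}^h$ be the incidence vector of $E_i\times E_i$, which is nonzero. Modulo $6$, the product $\langle p_i,p_t\rangle=|E_i\cap E_t|^2$ is $0$ if $i=t$ and lies in $\{1,3,4\}$ otherwise.

First treat a single component $z\in\mathbb V^N$. For $u\in\{0,1\}^h$ define

$$a_u(z)=\sum_i(-1)^{\langle u,p_i\rangle}(z_i,\ p_{i,1}z_i,\dots,p_{i,h}z_i)\in\mathbb V^{h+1}.$$

Let $\lambda_t(y_0,\dots,y_h)=y_0-\sum_{j\ge1}p_{t,j}y_j$. The $t$-cells are the pairs $\{u,u'\}$ with $u'=u\oplus p_t$. In each pair, choose one element $u$ to have label $0$, give $u'$ label $1$, and put $\chi=(-1)^{\langle u,p_t\rangle}$. Then

$$\lambda_t\big(a_u(z)+a_{u'}(z)\big)=\sum_i(-1)^{\langle u,p_i\rangle}\big(1+(-1)^{\langle p_i,p_t\rangle}\big)\big(1-\langle p_i,p_t\rangle\big)z_i=2\chi z_t=-\chi z_t.$$

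Indeed, the second factor vanishes for residues $1$ and $3$, and the third vanishes in $\mathbb F_3$ for residue $4$. With $\phi_{t,u}=\chi\lambda_t$ and $\phi_{t,u'}=-\chi\lambda_t$, we obtain $\phi_{t,u'}(a_{u'}(z))-z_t=\phi_{t,u}(a_u(z))$.

For $z\in\mathbb K^N$, apply this to each of the $d$ components and take Cartesian products of the positions, symbols, cells, labels and maps. ∎

For $t\in[N]$, $\beta\in\mathbb K$ and a function $w:\mathbb K\to\{0,1\}^d$, define $\pi_{t,\beta,w}:U\times\Sigma\to U$ as follows. The *key* of $(u,a)$ is $\phi_{t,u}(a)-\iota_t(u)\circ\beta$. The pair is sent to the element of the $t$-cell of $u$ with label $\iota_t(u)\oplus w(\text{key})$.

**Lemma 6.** *(i) For all $z,t,w$, the map $\pi_{t,z_t,w}$ is a bijection from $\{(u,a_u(z)):u\in U\}$ to $U$.*

*(ii) For fixed $t$ and $Y\subseteq U\times\Sigma$, and independent uniform $\beta$ and $w$,*

$$\mathbb E\,|\pi_{t,\beta,w}(Y)|\le|U|\big(1-e^{-|Y|/|U|}+2/m\big).$$

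*Proof.* (i) By Lemma 5, these pairs have a common key in each cell, so the map permutes the labels.

(ii) Consider a cell that contains the first coordinates of $y$ elements of $Y$. By Jensen's inequality, it suffices to show that the expected fraction of the cell that is hit is at most $1-e^{-y/m}+2/m$. This is trivial if $y\ge m^2$, so assume $y<m^2$.

Elements with the same $u$ and the same $\phi_{t,u}(a)$ always have the same image, so keep only one from each such class. Two remaining elements with the same $u$ have different keys. Two with different $u$ have labels that differ in some coordinate $i$, and equality of their keys determines $\beta_i$. So all keys are distinct except with probability $m^4/|\mathbb V|\le1/m$.

Given distinct keys, the images are independent and uniform in the cell. Each element of the cell is then missed with probability at least

$$(1-1/m)^y\ge e^{-y/(m-1)}\ge e^{-y/m}\Big(1-\frac y{m(m-1)}\Big)\ge e^{-y/m}-\frac1m.\qquad∎$$

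From now on, let $m$ be the least power of two with $m\ge4/\varepsilon$, and let $N=\lceil(\ln c)^{A+1}\rceil$. Then $\ln(|U||\Sigma|)=(\ln c)^{o(1)}$. Each instance below has at most $c$ candidates, and we pad it with candidates that are never relevant. We prove the simpler part (b) first.

*Proof of Theorem 2(b).* The candidates are $U\times\Sigma$, the slots are $U$, and $k=s=|U|$. For $z\in\mathbb K^N$, the distribution $P_z$ draws $t$ and $w$ uniformly and makes $(u,a)$ relevant only to $\pi_{t,z_t,w}(u,a)$. By Lemma 6(i), $M_k^*=k$.

Choose $z$ uniformly, and reveal $(t,z_t,w)$ with each sample, which can only help the algorithm. Evaluate $X$ on a fresh draw. Its index $t$ appeared among the samples with probability at most $n/N$. Otherwise $z_t$ is uniform given $X$ and the revealed data, so Lemma 6(ii) applies. Thus

$$\mathbb E\,M(X)\le k\,(1-1/e+2/m+n/N)\le(1-1/e+\varepsilon)k.$$

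Some fixed $z$ satisfies the same bound. ∎

For part (a), we add hidden signs that decide which candidates are active. An optimal set has exactly $s$ active candidates in every nonzero matrix, while a set chosen from few samples has fewer on average.

*Proof of Theorem 2(a).* Let $B$ be the largest even integer at most $(44\varepsilon)^{-2}$. Put $\theta=1/(2\sqrt B)\ge22\varepsilon$ and $J=\lfloor(\ln c)/3\rfloor$. We have $B\ge\frac12(44\varepsilon)^{-2}$, and $J\ge\max(B,\frac14\ln c)$ for large $c$. The hypothesis on $n$ therefore gives $\mu n\le JB/128$.

**The instance.** Let $\Gamma$ consist of the pairs $(v,\xi)\in\{\pm1\}^B\times\{-1,0,1\}^J$ in which $\xi$ has at least $\theta J$ zeros. Then $\ln|\Gamma|\le2J$. The candidates are $\Gamma\times U\times\Sigma$, of which there are at most $c^{2/3+o(1)}$. The slots are $\{\pm1\}^{B-1}\times U$, and $k=2^B|U|=2s$.

The hidden parameters are $\zeta\in\{\pm1\}^{J\times B}$ and $z\in\mathbb K^N$. With probability $1-2\mu$, the matrix is zero. Otherwise draw $(j,b)\in[J]\times[B]$, $t$ and $w$ independently and uniformly. Candidate $(v,\xi,u,a)$ is *active* if $\zeta_{jb}v_b\xi_j=1$. An active candidate is relevant only to the slot $(v_{-b},\pi_{t,z_t,w}(u,a))$, where $v_{-b}$ omits coordinate $b$. Inactive candidates are relevant to no slot. In particular, $M\le2\mu s=\mu k$.

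**The optimum.** Let $\xi(v)_j=\operatorname{sign}\langle\zeta_j,v\rangle$, with $\operatorname{sign}0=0$. Call $\zeta$ *typical* if $(v,\xi(v))\in\Gamma$ for all $v$. For uniform $\zeta$ and fixed $v$, the entries of $\xi(v)$ vanish independently, each with probability $2^{-B}\binom B{B/2}\ge1/\sqrt{2B}>\theta$. Since $B$ is fixed and $J\to\infty$, the parameter $\zeta$ is typical with probability at least $1-\varepsilon$ for large $c$.

For typical $\zeta$, consider the $k$ candidates $(v,\xi(v),u,a_u(z))$. Fix $j$, $b$ and $v_{-b}$. The sum $\sigma=\sum_{b'\ne b}\zeta_{jb'}v_{b'}$ is odd. If $\zeta_{jb}v_b=\operatorname{sign}\sigma$, then $\xi(v)_j=\operatorname{sign}\sigma$ and the candidate is active. For the other value of $v_b$, we have $\xi(v)_j\in\{0,\operatorname{sign}\sigma\}$ and it is inactive. By Lemma 6(i), all slots are filled. Hence $M_k^*=\mu k$.

**The algorithm's set.** Choose $\zeta$ and $z$ independently and uniformly. Reveal $(j,b,\zeta_{jb},t,z_t,w)$ with each nonzero sample, and let $Q$ be the set of revealed pairs $(j,b)$. Then $Q$ is independent of $\zeta$, and $\mathbb E|Q|\le2\mu n$. Put

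$$\Xi=\max_{(v,\xi)\in\Gamma}\sum_{(j,b)\in Q}\zeta_{jb}v_b\xi_j\ \ge0.$$

The standard maximal inequality for Rademacher sums gives

$$\mathbb E\,\Xi\le\mathbb E\sqrt{2|Q|\ln|\Gamma|}\le\sqrt{8\mu nJ}\le JB\theta/2.$$

Now take a fresh nonzero draw. The indicator that a candidate is active equals $(|\xi_j|+\zeta_{jb}v_b\xi_j)/2$, and unrevealed signs have conditional mean zero. Given the revealed data and $X$, each candidate is thus active with probability at most $\frac12\big(1-\theta+\Xi/(JB)\big)$. The number $K$ of active candidates in $X$ satisfies $\mathbb EK\le s(1-\theta/2)$.

The fresh index $t$ was revealed with probability at most $2\mu n/N$, which is at most $\varepsilon$ for large $c$. Otherwise $z_t$ and $w$ are uniform and independent given $b$, $t$ and the active subset of $X$. Apply Lemma 6(ii) for each value of $v_{-b}$, and then Jensen's inequality:

$$\frac{\mathbb E\,M(X)}{\mu k}\le1-e^{-\mathbb EK/s}+\frac2m+\varepsilon\le1-\frac1e-\frac\theta{2e}+2\varepsilon\le1-\frac1e-2\varepsilon.$$

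Since $M(X)/(\mu k)\in[0,1]$, conditioning on typical $\zeta$ raises its mean by at most $\varepsilon$. Some typical $\zeta$ and some $z$ therefore satisfy the claim. ∎

### A.3 Proof of Theorem 3

MatchRank repeatedly adds the candidate with the largest average marginal gain over the samples. We build an instance in which its choices spell out the codeword of its own sample. We keep $m$, $N$ and the code from A.2.

**Candidates.** Fix $\omega\in\mathbb K$ with all $d$ components nonzero. For $j\le N$, let $e_j\in\mathbb K^N$ have $\omega$ in coordinate $j$ and zero elsewhere. For $j>N$, let $e_j=0$.

For each $u\in U$ and $j\in[N^2]$, create a *block* of candidates $(u,j,a,b)$ with $a\in\Sigma$ and $b\in\{0,1\}$. Require $a=0$ if $j=1$, and $b=0$ if $j>N$. Such a candidate has *input* $a$ and *output* $a+b\,a_u(e_j)$. Index these candidates by $u$, then by $j$, then with $b=0$ before $b=1$.

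Let $k=|U|N^2$ be the number of blocks. Append $k$ *safe* candidates, each always relevant to its own private slot. Then $M_k^*=k$, and there are $c^{o(1)}$ candidates before padding.

**Matrices.** In each matrix below, a candidate is relevant only to its own private slot unless we name another slot for it or make it irrelevant. Fix a binary encoding of $\Sigma$ of length $\lceil\log_2|\Sigma|\rceil$.

- In the *block test*, the candidates of each block share one slot.
- There is a *bit test* for each bit position $i$ and each parity. For every $j<N^2$ of that parity, a candidate in block $(u,j)$ uses slot $(u,j,\text{bit }i\text{ of its output})$. A candidate in block $(u,j+1)$ uses slot $(u,j,1-\text{bit }i\text{ of its input})$. The two collide exactly when these bits differ.
- In *main matrix* $t\in[N]$, the candidates $(u,t,a,0)$ are irrelevant. For $j>N$, candidate $(u,j,a,0)$ uses slot $(j,\ t\text{-cell of }u,\ \phi_{t,u}(a))$.

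The tests share probability $\varepsilon/4$ equally, and the main matrices share the rest equally. There are $(\ln c)^{o(1)}$ tests and $n\ge\ln c$. For large $c$, all tests are therefore sampled with probability at least $1-\varepsilon$. Assume that they are. Let $I$ be the set of indices of the sampled main matrices, and put $z=\sum_{t\in I}e_t$.

**The run of MatchRank.** In each of the first $k$ steps, some safe candidate has average gain $1$, which is the maximum possible. Gains never increase. MatchRank therefore scans the candidates in index order, and accepts one exactly when it has an unoccupied slot in every sampled matrix.

We claim that it accepts exactly one candidate per block, and argue by induction along the scan. The block test permits at most one. For $j>1$, the bit tests permit exactly those whose input equals the output accepted in block $(u,j-1)$. For $j\le N$, the first of these that is relevant in every sample has $b=1$ if $j\in I$, and $b=0$ otherwise. By additivity, the output after block $(u,N)$ is $a_u(z)$.

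For $j>N$, the only candidate that passes the tests is $(u,j,a_u(z),0)$. For $t\in I$ we have $z_t=\omega$, so by Lemma 5 the values $\phi_{t,u}(a_u(z))$ are distinct within each $t$-cell. This candidate thus has no collision in a sampled main matrix, and it is accepted. The claim follows, and $X_k$ consists of these $k$ block candidates.

**The value of $X_k$.** For $t\notin I$ we have $z_t=0$, so the values $\phi_{t,u}(a_u(z))$ coincide within each $t$-cell. In main matrix $t$, the chosen candidates with $j>N$ then fill at most $k/m$ slots. Only $k/N$ chosen candidates have $j\le N$. The tests and the sampled main matrices have total probability at most $\varepsilon/4+n/N$. Hence, for large $c$,

$$\frac{M(X_k)}k\le\frac\varepsilon4+\frac nN+\frac1m+\frac1N\le\varepsilon.\qquad∎$$
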